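# IQP Born Machines That No Efficient Test Can Tell from a Classical Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Instantaneous quantum polynomial circuit Born machines (IQP-QCBMs) are considered promising when they avoid barren plateaus and have anti-concentrated outputs. These criteria leave open whether any efficiently computable loss can see the interference that makes the model quantum. We compare the model with a classical sampler that flips one biased coin per gate. Our main tool is a reduction, governed by the critical rank, from finding short linear relations among the generators to distinguishing the two. For $D$ random generators on $n$ qubits with uniform angles, we prove a sharp transition at $D=n/(2-\log_2e)\approx1.794n$. Below it, the two distributions are statistically close. Above it, the quantum output is Porter–Thomas and their expected distance tends to $1/e$. Nevertheless, up to $D=(2-\varepsilon)n$, no efficient quantum test can distinguish them, even given the full circuit and polynomially many samples, unless short codewords of random linear codes can be found efficiently. Such a window exists for every symmetric non-Clifford angle distribution. The same indistinguishability holds for architectures without barren plateaus. For qudit circuits, it follows from the worst-case hardness of lattice problems.

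## 1 Introduction

IQP-QCBMs are generative models that are trained classically and sampled on quantum hardware [2]. Training uses the maximum mean discrepancy (MMD), and the hardware is justified by the conjectured hardness of IQP sampling in total variation [3]. Shen, Pielawa, Dunjko and Wang [1] showed that one quantity, the critical rank, controls both barren plateaus (BPs) and $L^2$ anti-concentration. They also found architectures that anti-concentrate and have no BP.

For such a model to be useful, the part that is hard to sample must have some observable effect. Recent classical samplers reproduce the Gaussian MMD, lists of moments, or local marginals [4–6]. A natural response is to use a better loss, such as an adaptive kernel, a neural discriminator or a quantum test. This raises the central question: if an IQP-QCBM is far from a classical sampler, must some efficient procedure be able to notice?

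In this work, we show that the answer is no, under an established assumption from code-based cryptography. One elementary classical sampler fools all efficient tests at once, although an unbounded test has constant advantage from a single sample. The circuits are random and public, and nothing is planted in them or encrypted. To our knowledge, this is the first result of this kind for a random circuit ensemble with Porter–Thomas outputs that needs neither an oracle nor a conjecture about the circuits themselves.

The result extends to architectures in which every parameter has an inverse-polynomial gradient variance. For these, no efficient loss can prefer the parameters that generated the data to a random re-signing of them, whose output distribution is far away. Table 1 summarizes the results.

**Table 1.** Main results. Qubit angles are uniform. The third column is the limiting expected total variation distance from the classical sampler. A dash means that no claim is made.

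| Architecture | Gates $D$ | Distance | No BP | Indistinguishable assuming |
|---|---|---|---|---|
| Dense | $\le1.79n$ | $0$ | – | nothing |
| Dense | $1.8n$ to $(2-\varepsilon)n$ | $1/e$ | – | Assumption 2.3 |
| Mixed | $\approx1.794n$ | $1/e$ | ✓ | Assumption 2.3 |
| Sparse | $\approx1.794n$ | $1/e$ | ✓ | its sparse analogue |
| Qudits of dimension $d$ | $\omega(n\log d)$ to $d/n$ | $1/e$ | – | worst-case lattice hardness |

## 2 Background and related work

**Notations.** The generators $s^1,\dots,s^D$ are the columns of $S\in\mathbb F_2^{n\times D}$, and subsets of $[D]$ are identified with vectors in $\mathbb F_2^D$. A *relation* is a nonzero $J$ with $SJ=0$. For $a\in\mathbb F_2^n$, let $S^a=\{j:a\cdot s^j=1\}$ and $m^a=|S^a|$. The critical rank $r^a$ is the rank of the columns indexed by $S^a$, and $\mathcal Z=\sum_a2^{-r^a}$ [1].

We write $H_2$ for binary entropy and $\mathrm{TV}$ for total variation distance. *Efficient* means computable by polynomial-size quantum circuits, and *negligible* means $n^{-\omega(1)}$. We ignore exponentially small errors from rounding angles and synthesizing gates.

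**Definition 2.1 (IQP-QCBM and its dephased model).** The model measures $\prod_j\exp(i\theta_jZ^{s^j})|+\rangle^{\otimes n}$ in the $X$ basis. Put $\alpha_\theta(y)=\prod_j(\cos\theta_j)^{1-y_j}(i\sin\theta_j)^{y_j}$. The output distribution and its *dephased* version are

$$q_\theta(x)=\Big|\sum_{y:Sy=x}\alpha_\theta(y)\Big|^2,\qquad \bar q_\theta(x)=\sum_{y:Sy=x}|\alpha_\theta(y)|^2.\tag{1}$$

To sample $\bar q_\theta$, draw independent bits $y_j\sim\mathrm{Bernoulli}(\sin^2\theta_j)$ and output $Sy$.

For a target $p$ and a kernel with spectral probability measure $\Lambda$, the MMD loss is $\mathcal L(\theta)=\sum_a\Lambda(a)(C_p(a)-C_\theta(a))^2$. Here $C_p(a)=\mathbb E_{x\sim p}(-1)^{a\cdot x}$, and $C_\theta=C_{q_\theta}$ satisfies [1, 2]

$$C_\theta(a)=\mathbb E_z\exp\Big(-2i\sum_{j\in S^a}\theta_j(-1)^{s^j\cdot z}\Big)=\sum_{\substack{J\subseteq S^a\\SJ=0}}(-i)^{|J|}\prod_{j\in J}\sin2\theta_j\prod_{j\in S^a\setminus J}\cos2\theta_j,\tag{2}$$

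with $z$ uniform in $\mathbb F_2^n$. The term $J=\emptyset$ is the characteristic function of $\bar q_\theta$.

**Definition 2.2 (Pseudo-classical ensemble).** A *test* receives $S$, $\theta$ and $N$ independent samples, all from $q_\theta$ or all from $\bar q_\theta$. Its *advantage* is the absolute difference of its two acceptance probabilities, each averaged over $(S,\theta)$. An ensemble is *pseudo-classical* if every efficient test has negligible advantage.

Gaussian elimination finds relations of weight about $n/2$. This is Prange's bound [8], and our assumption is that it cannot be improved by a constant factor.

**Assumption 2.3 (Short codewords are hard to find).** Fix $K,\varepsilon>0$, and let $S\in\mathbb F_2^{n\times D}$ be uniform with $D\le Kn$. Every efficient algorithm finds a relation of weight at most $(1/2-\varepsilon)n$ with only negligible probability.

This is the binary shortest vector assumption of Applebaum et al. [9], taken against quantum adversaries. They also study its analogue for sparse matrices. The polynomial-time quantum approach of [10] reaches Prange's bound but does not pass it. We need only superpolynomial hardness.

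The closest results on generative models concern restricted tests. Crognaletti et al. [4] match the Gaussian MMD to any fixed accuracy. Kurkin et al. [5] match a supplied list of parities of an anti-concentrated circuit. Xu et al. [6] match small marginals of weakly coupled two-body circuits, and observe that a global parity can expose their sampler. These results cover circuits that ours do not.

For general tests, a theorem of Trevisan, Tulsiani and Vadhan gives a non-uniform sampler that fools classical tests of a fixed smaller size [11, 12]. Our sampler is fixed before the test is chosen. Hardness of distinguishing random-circuit samples from uniform strings has been conjectured, and proved relative to oracles [13, 14]. The cryptographic results in [15–17] keep the circuit secret.

Our proofs draw on several known ideas. The link between IQP circuits and codes is due to Shepherd and Bremner [7]. Obtaining short vectors by Fourier sampling follows Regev [18, 19]. Pseudo-classicality is a weak form of Unruh's collapsing property [20] for the hash $y\mapsto Sy$. In particular, Theorem 3.7 is a relative of Liu and Zhandry's result that the lattice version of this hash is collapsing under learning with errors [21]. The regime below our threshold reflects the principle that error correction decoheres noise [22].

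## 3 Main results

Section 3.1 measures interference through the critical rank, and Section 3.2 gives the reduction. We apply it to dense architectures in Section 3.3, to architectures without BPs in Section 3.4, and to qudits in Section 3.5. All proofs are in Appendix A.

### 3.1 Interference mass and critical rank

Write $\theta_j=(-1)^{\sigma_j}\vartheta_j$, where $\sigma\in\mathbb F_2^D$ is uniform and independent of $(S,\vartheta)$. Any symmetric product law can be generated this way. Put $t_j=\sin^22\vartheta_j$. For a set $\mathcal J$ of nonzero vectors, define the *interference mass*

$$I(\mathcal J)=\sum_a\ \sum_{\substack{J\in\mathcal J,\ J\subseteq S^a\\SJ=0}}\ \prod_{j\in J}t_j\prod_{j\in S^a\setminus J}(1-t_j).\tag{3}$$

Let $I$ be the mass of all nonzero vectors, and $I_{>w}$ the mass of those with weight above $w$.

**Proposition 3.1 (Interference is carried by relations).** There are real coefficients $c_x(J)$, depending only on $(S,\vartheta)$ and vanishing unless $J$ is a relation, such that

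$$q_\theta(x)-\bar q_\theta(x)=\sum_Jc_x(J)(-1)^{\sigma\cdot J},\qquad 2^n\sum_x\sum_{J\in\mathcal J}c_x(J)^2=I(\mathcal J).\tag{4}$$

For uniform angles,

$$\mathbb E_\theta I=\sum_a\big(2^{-r^a}-2^{-m^a}\big),\qquad \mathbb E_\theta\,\mathrm{MMD}^2(q_\theta,\bar q_\theta)=\sum_a\Lambda(a)\big(2^{-r^a}-2^{-m^a}\big).\tag{5}$$

Thus $\mathcal Z$ is the sum of a classical part $\sum_a2^{-m^a}$ and an interference part. The second can stay bounded when the first is exponentially large.

### 3.2 From tests to short relations

**Theorem 3.2 (Reduction for arbitrary architectures).** Let $(S,\vartheta)$ have any distribution. Suppose a test uses $N$ samples and has advantage $\Delta$. Then there is a quantum algorithm that takes $(S,\vartheta)$, uses the test and its inverse once each, has polynomial overhead, and satisfies

$$\Delta\le\frac N2\Big(\sqrt{P_w\,\mathbb EI}+\sqrt{\mathbb EI_{>w}}\Big)\quad\text{for every }w.\tag{6}$$

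Here $P_w$ is the probability that the algorithm outputs a relation of weight at most $w$.

The algorithm runs the test on a superposition of all sign patterns and then measures the signs in the Hadamard basis. It remains to find architectures whose interference is substantial, yet carried by relations too short to find.

### 3.3 Impact of the number of generators

Let the angles be i.i.d. from a fixed symmetric law that is *non-Clifford*, meaning $\Pr[\sin4\theta_1\ne0]>0$. Define

$$h=\mathbb E\,H_2(\sin^2\theta_1),\qquad\tau=\mathbb E\sin^22\theta_1,\qquad D_0=\lceil n/h+n/\ln n\rceil.$$

We call an ensemble *Porter–Thomas* if $2^nq_\theta(x)$ converges in law to a mean-one exponential variable, for random $(S,\theta)$ and uniform $x$.

**Theorem 3.3 (Dense architectures).** Let $S$ be uniform in $\mathbb F_2^{n\times D}$, and fix $\varepsilon>0$.

(a) If $D\le(1/h-\varepsilon)n$, then $\mathbb E\,\mathrm{TV}(q_\theta,\bar q_\theta)$ is negligible.

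(b) If $D\ge D_0$, the ensemble is Porter–Thomas and $\mathbb E\,\mathrm{TV}(q_\theta,\bar q_\theta)\to1/e$. The expected distance of $\bar q_\theta$ from uniform is negligible.

(c) If $D\le(1/\tau-\varepsilon)n$, the ensemble is pseudo-classical under Assumption 2.3.

Moreover $\tau<h$, so the ranges in (b) and (c) overlap for small $\varepsilon$.

In the overlap, the samples are far from uniform but look uniform to every efficient observer who knows the circuit.

**Example 3.4.** For uniform angles, $h=2-\log_2e$ and $\tau=1/2$, so the overlap contains every fixed ratio $1.795\le D/n<2$. For angles $\pm\pi/8$, it contains $1.665\le D/n<2$. For angles $\pm\delta$, the ratio $h/\tau$ of its endpoints tends to infinity as $\delta\to0$.

The Porter–Thomas law supplies the anti-concentration used in sampling-hardness arguments [3]. On the other hand, Jensen's inequality gives $\mathcal Z\ge\sum_a2^{-m^a}\ge2^{n-D/2}$, which is exponentially large at $D=1.8n$. The $L^2$ criterion $\mathcal Z=O(1)$ of [1] is therefore not necessary for that anti-concentration.

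### 3.4 Pseudo-classicality and trainability

Take uniform angles and $D=D_0\approx1.794n$. Let the entries of $S$ be independent. In the first $n_1$ rows they equal $1$ with probability $20\ln n/n$, and in the other rows they are uniform. The *sparse* architecture has $n_1=n$, and is a hypergraph counterpart of the Erdős–Rényi architecture in [1]. The *mixed* architecture has $n_1=\lfloor n/10\rfloor$.

In both cases we condition on the event $G$ that no relation has weight at most $n/20$. This event has probability $1-O(n^{-9})$.

**Theorem 3.5 (Pseudo-classical models without barren plateaus).** Both architectures have the following properties.

(a) With probability $1-o(1)$ over $S$, every $a$ supported on the first $n_1$ qubits has $r^a\le80|a|\ln n$, and

$$\operatorname{Var}_\theta[\partial\mathcal L/\partial\theta_\ell]\ge n^{-O(1)}.$$

The bound holds for every parameter, every target, and every kernel giving inverse-polynomial mass to each weight-one frequency.

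(b) The ensemble is Porter–Thomas, and $\mathbb E\,\mathrm{TV}(q_\theta,\bar q_\theta)\to1/e$.

(c) An efficient test with non-negligible advantage yields an efficient algorithm that finds a relation of $S$ of weight at most $0.449n$ with non-negligible probability.

Hence the mixed architecture is pseudo-classical under Assumption 2.3. The sparse architecture is pseudo-classical under the same assumption for its own matrix distribution.

For kernels chosen independently of $\theta$, no assumption is needed. On $G$, the inequality $m^a>r^a$ forces $r^a>n/20-1$. By (5), the expected squared MMD between $q_\theta$ and $\bar q_\theta$ is then at most $2^{1-n/20}$. The next statement covers all other efficient losses.

**Corollary 3.6 (No efficient loss identifies the true parameters).** Take an ensemble from the overlap in Theorem 3.3, or from Theorem 3.5, under the corresponding assumption.

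(a) Obtain $\theta'$ from $\theta$ by independent uniform sign flips. Then $\mathbb E\,\mathrm{TV}(q_\theta,q_{\theta'})\ge1/e-o(1)$. Yet an efficient algorithm given $S$, samples from $q_\theta$, and both parameter vectors in random order identifies $\theta$ with probability only negligibly above $1/2$.

(b) No efficient algorithm given $(S,\theta,x)$, with $x$ uniform, estimates $2^nq_\theta(x)$ with mean absolute error at most $1/3$.

### 3.5 Qudit circuits and worst-case hardness

IQP-QCBMs have been extended to integer-valued data [23]. In that setting, our method reaches any polynomial number of gates.

Let $d$ be prime, and draw $S\in\mathbb Z_d^{n\times D}$ and $\sigma\in\mathbb Z_d^D$ uniformly. Starting from the uniform superposition over $z\in\mathbb Z_d^n$, apply the commuting gates

$$|z\rangle\mapsto\exp\Big(i\cos\frac{2\pi(s^j\cdot z+\sigma_j)}d\Big)|z\rangle,\qquad j\in[D].$$

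Measure in the Fourier basis, and call the output distribution $q_\sigma$.

**Theorem 3.7 (Qudit architectures).** Let $D=\omega(n\log d)$ and $nD\le d\le\mathrm{poly}(n)$. For uniform $x$, the variable $d^nq_\sigma(x)$ converges in law to a mean-one exponential.

Suppose an efficient test given $(S,\sigma)$ distinguishes samples of $q_\sigma$ from uniform samples with non-negligible advantage. Then the shortest independent vectors problem (SIVP) can be efficiently approximated within $\tilde O(\sqrt{nD})$ on every $n$-dimensional lattice.

## 4 Conclusions and Limitations

The critical rank determines whether a loss has gradients. Whether it can see interference depends also on the relations among the generators. When the relations carrying the interference are hard to find, a model can have gradients, anti-concentrate and be far from its dephased version, while no efficient user benefits from running it on quantum hardware.

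Our results have four limitations. First, indistinguishability is conditional, although the reductions, thresholds and limit laws are unconditional. Second, the applications concern random parameters. For trained parameters with random signs, Theorem 3.2 applies but the interference mass remains to be bounded. Third, the method does not cover the entangling graph architectures of [1], which have relations of constant weight, or uniform qubit angles with $D\ge2n$. Fourth, we neither prove nor use classical hardness of sampling these ensembles in total variation. The usual argument for it needs an average-case conjecture as in [3].

## A Proof of Theorems

Throughout, $\alpha=\alpha_\vartheta$ and $\mu(y)=|\alpha(y)|^2$, so that $\alpha_\theta(y)=(-1)^{\sigma\cdot y}\alpha(y)$. Let $\pi$ be the law on $\mathbb F_2^D$ with independent $\mathrm{Bernoulli}(t_j/2)$ coordinates.

### A.1 Proof of Proposition 3.1

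The term of (2) indexed by $J$ equals its value at $\vartheta$ times $(-1)^{\sigma\cdot J}$. It is real, because $|J|\equiv a\cdot SJ=0\pmod2$. Subtracting the empty term and inverting the Fourier transform in $a$ gives the first identity in (4). Parseval's identity gives the second.

For uniform angles, each summand of (3) has mean $2^{-m^a}$, and $S^a$ contains $2^{m^a-r^a}-1$ relations. Distinct terms of (2) are orthogonal in $\sigma$. Both formulas in (5) follow. ∎

### A.2 Proof of Theorem 3.2

**Reduction to one sample.** On input $(S,\vartheta,\sigma,x)$, choose $k\in[N]$ uniformly. Run the test on $k-1$ fresh samples of $q_\theta$, then $x$, then $N-k$ fresh samples of $\bar q_\theta$. The fresh samples can be generated because the circuit is known. By telescoping, this one-sample test has advantage $\Delta/N$.

Write its acceptance probability as $(1+g_x(\sigma))/2$, and put $\hat g_x(J)=\mathbb E_\sigma g_x(\sigma)(-1)^{\sigma\cdot J}$. Since $|g_x|\le1$, we have $\sum_J\hat g_x(J)^2\le1$.

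**The algorithm.** Implement the one-sample test as a unitary $U$ on a workspace initialized to $|0\rangle$, with its inputs used only as controls. Let $O$ act as $+1$ on acceptance and $-1$ on rejection. For fixed inputs, $\langle0|U^\dagger OU|0\rangle=g_x(\sigma)$.

Choose $x$ uniformly, prepare the uniform superposition over $\sigma$, and apply $U^\dagger OU$. Then apply Hadamard gates to the sign register and measure it. The amplitude of $|J\rangle|0\rangle$ before measurement is $\hat g_x(J)$. Hence

$$P_w\ge\mathbb E\ 2^{-n}\sum_x\ \sum_{SJ=0,\ 0<|J|\le w}\hat g_x(J)^2.$$

**The bound.** By (4),

$$\frac{2\Delta}N=\Big|\mathbb E\sum_x\sum_{J\text{ a relation}}\hat g_x(J)\,c_x(J)\Big|.$$

Split the sum at weight $w$, and apply Cauchy–Schwarz jointly over $(S,\vartheta,x,J)$. The short relations contribute at most $\sqrt{P_w\,\mathbb EI}$. The long ones contribute at most $\sqrt{\mathbb EI_{>w}}$. ∎

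### A.3 Two lemmas

**Lemma A.1.** Let $S$ be sparse or mixed, before conditioning. Then $\Pr[G]=1-O(n^{-9})$. For fixed $k$, uniformly over $k$-dimensional subspaces $L\subseteq\mathbb F_2^D$,

$$\Pr[G\text{ and }L\subseteq\ker S]\le(1+o(1))2^{-nk}.$$

*Proof.* A row of density $p$ annihilates $L$ with probability $2^{-k}\sum_{J\in L}(1-2p)^{|J|}$. Every row has $0\le1-2p\le e^{-40\ln n/n}$.

A vector of weight $\ell\ge1$ is therefore a relation with probability at most $((1+e^{-v})/2)^n$, where $v=40\ell\ln n/n$. If $v\le1$, this is at most $e^{-nv/4}=n^{-10\ell}$, and there are at most $(2n)^\ell$ such vectors. If $v>1$, it is less than $2^{-n/2}$, and at most $2^{2nH_2(1/40)}<2^{0.34n}$ vectors have weight at most $n/20$. A union bound proves the first claim.

If $L$ contains a nonzero vector of weight at most $n/20$, the second probability is zero. Otherwise it is at most $2^{-nk}(1+2^kn^{-2})^n$. ∎

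We also need a concentration bound. Draw i.i.d. angles for $D=O(n)$ gates, and then $y\sim\mu$. The variable $\log_2(1/\mu(y))$ is a sum of i.i.d. nonnegative terms $X_j$ with mean $h$ and $\mathbb E2^{X_j/2}\le\sqrt2$. Bernstein's inequality gives

$$\Pr\big[\,|\log_2(1/\mu(y))-hD|>v\,\big]\le2e^{-\Omega(v^2/n)}\qquad(0<v\le n).\tag{7}$$

**Lemma A.2.** The dense ensemble with $D\ge D_0$, the sparse ensemble and the mixed ensemble are Porter–Thomas. The expected distance of $\bar q_\theta$ from uniform is $o(1)$, and is negligible in the dense case. In all three cases, $\mathbb E\,\mathrm{TV}(q_\theta,\bar q_\theta)\to1/e$.

*Proof.* We use the unconditioned law of $S$ and insert the indicator $1_G$. In the dense case, take $G$ to be the sure event.

Let $S_0$ consist of the first $D_0$ columns. In this proof, $y,\sigma,\vartheta,\alpha,\mu$ refer to those gates only. Fix all other gates and let $\beta$ be their output amplitude vector. If there are none, $\beta$ is the point mass at $0$. The full amplitude at $x$ is $\sum_y(-1)^{\sigma\cdot y}\alpha(y)\beta(x+S_0y)$.

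**Step 1: truncation.** Put $u_j=\cos2\vartheta_j$ and $\phi(y)=\sum_ju_j(-1)^{y_j}$. Define

$$T=\Big\{y:\ |\log_2(1/\mu(y))-hD_0|\le n^{2/3},\quad\phi(y)\ge\sum_ju_j^2-n^{2/3}\Big\}.$$

By (7) and Hoeffding's inequality, $\mathbb E\mu(T^c)$ is negligible. Since the angle law is non-Clifford, with probability $1-o(1)$ we have both $\mu(T)=1-o(1)$ and $\sum_j(u_j^2-u_j^4)=\Omega(n)$. Fix such a $\vartheta$. Then $\prod_ju_j=o(1)$, and every $y\in T$ satisfies

$$2^{-o(n)}\le2^n\mu(y)\le\xi,\qquad\xi=2^{-\Omega(n/\ln n)}.\tag{8}$$

Let $z_1,\dots,z_b\sim\mu$ be independent, with $b\ge3$ odd. The mean of $\phi(z_1+\dots+z_b)$ is $\sum_ju_j^{b+1}\le\sum_ju_j^4$. Hoeffding's inequality gives

$$\Pr[z_1+\dots+z_b\in T]\le e^{-\Omega(n)}.\tag{9}$$

Define

$$V=2^{n/2}\sum_{y\in T}(-1)^{\sigma\cdot y}\alpha(y)\beta(x+S_0y).$$

Over $(\sigma,x)$, its mean squared difference from the rescaled full amplitude is $\mu(T^c)$. The exponential law is determined by its moments, so it suffices to show that $\mathbb E[1_G|V|^{2k}]\to k!$ for each fixed $k$.

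**Step 2: a bound for each tuple.** Suppose the affine hull of $y_1,\dots,y_{2k}$ has dimension $\rho-1$. We claim that

$$\Big|\mathbb E_{S_0,x}\,1_G\prod_{l=1}^{2k}\beta(x+S_0y_l)\Big|\le(1+o(1))2^{-n\rho},\tag{10}$$

also when any of the factors are conjugated.

In the sparse and mixed cases, $\beta$ is a point mass. Averaging over $x$ gives a factor $2^{-n}$, and Lemma A.1 applies to the span of the differences $y_l+y_1$.

In the dense case, $\beta(v)=\mathbb E_zB(z)(-1)^{v\cdot z}$, where $B$ is the phase function of the fixed gates and $|B|=1$. Expand every factor this way. The vector $(x+S_0y_l)_l$ is uniform on a subspace of size $2^{n\rho}$, so each character has mean $0$ or $1$. Replacing $B$ by $1$ therefore gives an upper bound. That bound is $\Pr[x+S_0y_l=0\text{ for all }l]=2^{-n\rho}$.

**Step 3: only pairings contribute.** Expand $|V|^{2k}$. Averaging over $\sigma$ leaves the tuples in $T^{2k}$ with sum zero. By (10), each contributes at most

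$$(1+o(1))\,2^{-n\rho}\prod_l\big(2^n\mu(y_l)\big)^{1/2}\tag{11}$$

in absolute value.

Suppose first that the distinct values in the tuple are affinely dependent. Choose an affine basis $z_1,\dots,z_\rho$ among them. Every entry is a sum of an odd number of basis elements, and some entry uses at least three. There are $O_k(1)$ patterns of such expressions. By (8), the bound (11) is at most $2^{o(n)}\prod_i\mu(z_i)$. Summing over bases and using (9), these tuples contribute $e^{-\Omega(n)}$ in total.

Suppose next that the distinct values are affinely independent. The zero sum then forces all multiplicities to be even. By (8) and (11), tuples with a multiplicity of at least four contribute $O_k(\xi)$.

The remaining tuples consist of $k$ equal pairs. Define

$$Q=2^n\sum_{y\in T}\mu(y)|\beta(x+S_0y)|^2,\qquad W=2^n\sum_{y\in T}\alpha(y)^2\beta(x+S_0y)^2.$$

For each perfect matching of the $2k$ positions, we may let the values on its pairs range freely over $T$. This adds only tuples of the two kinds already bounded. Hence

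$$\mathbb E[1_G|V|^{2k}]=\sum_{\text{matchings}}\mathbb E\big[1_GQ^{k-2j}|W|^{2j}\big]+o(1),\tag{12}$$

where $j$ counts the pairs joining two unconjugated positions. Exactly $k!$ matchings have $j=0$.

**Step 4: evaluating the pairings.** The same bounds give $\mathbb E[1_GQ^k]\le1+o(1)$. Since $\mathbb E_xQ=\mu(T)$, Jensen's inequality gives the matching lower bound. In particular, $1_GQ\to1$ in $L^2$.

We next show that $\mathbb E[1_G|W|^2]\to0$. Note that $\alpha(y)^2=(-1)^{|y|}\mu(y)$, so $\sum_{y\in T}\alpha(y)^2=\prod_ju_j+o(1)=o(1)$.

In the dense case, the vectors $x+S_0y$ are pairwise independent and uniform. Thus $\mathbb E|W|^2\le|\sum_{y\in T}\alpha(y)^2|^2+2\xi=o(1)$.

In the other cases, split $T=T_0\cup T_1$ by the parity of $|y|$, and split $Q=Q_0+Q_1$ accordingly. Then $W=Q_0-Q_1$. We have $\mathbb E_xQ_b=\mu(T_b)$, and (10) gives $\mathbb E[1_GQ_b^2]\le\mu(T_b)^2+o(1)$. So $1_GW$ is within $o(1)$ in $L^2$ of $\mu(T_0)-\mu(T_1)=o(1)$.

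Since $|W|\le Q$, Cauchy–Schwarz shows that every term of (12) with $j\ge1$ tends to zero. This proves the Porter–Thomas law.

**Step 5: distances.** The expected distance of $q_\theta$ from uniform is $\mathbb E(1-2^nq_\theta(x))_+$. It tends to $\int_0^1(1-v)e^{-v}\,dv=1/e$.

In the sparse and mixed cases, $2^n\bar q_\theta(x)\ge Q$ and $Q\to1$ in probability. Hence the expected distance of $\bar q_\theta$ from uniform is $o(1)$.

In the dense case, $\mu(T)\ge1/2$ except with negligible probability. Then $\mu$ conditioned on $T$ has min-entropy $n+\Omega(n/\ln n)$. By the leftover hash lemma and the bound on $\mathbb E\mu(T^c)$, the law of $S_0y$ has negligible expected distance from uniform. The remaining gates add an independent vector to it, which cannot increase the distance.

The last claim follows from the triangle inequality. ∎

### A.4 Proof of Theorem 3.3

(a) Let $\delta=\varepsilon h/2$ and $T=\{y:\mu(y)\ge2^{-(1-\delta)n}\}$. Then $|T|\le2^{(1-\delta)n}$, and $\mathbb E\mu(T^c)=e^{-\Omega(n)}$ by (7).

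Let $U$ contain those $y\in T$ whose image $Sy$ is shared by no other element of $T$. A union bound gives $\mathbb E\mu(U^c)\le\mathbb E\mu(T^c)+2^{-\delta n}$.

Let $\psi$ be the amplitude vector in (1), and let $\psi_U$ be the same sum restricted to $U$. Then $\mathbb E_\sigma\|\psi-\psi_U\|_2^2=\mu(U^c)$. Since $S$ is injective on $U$, we have $\|\psi_U\|_2\le1$ and $\big\||\psi_U|^2-\bar q_\theta\big\|_1=\mu(U^c)$. By Cauchy–Schwarz,

$$\mathbb E_\sigma\|q_\theta-\bar q_\theta\|_1\le2\sqrt{\mu(U^c)}+\mu(U^c),$$

whose expectation is exponentially small.

(b) This is Lemma A.2.

(c) Fix $\vartheta$, $a\ne0$ and $J\ne0$. The bits $a\cdot s^j$ are independent and uniform. Given these bits, $SJ$ is uniform on a coset of $a^\perp$, so it vanishes with probability at most $2^{1-n}$. The $(a,J)$ term of (3) therefore has mean at most

$$2^{1-n}\prod_{j\in J}\frac{t_j}2\prod_{j\notin J}\Big(1-\frac{t_j}2\Big)=2^{1-n}\pi(J).$$

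The frequency $a=0$ contributes nothing, so $\mathbb E_SI(\mathcal J)\le2\pi(\mathcal J)$.

After averaging over $\vartheta$, the weight of $J\sim\pi$ is $\mathrm{Binomial}(D,\tau/2)$. Its mean is at most $(1/2-\varepsilon\tau/2)n$. For $w=(1/2-\varepsilon\tau/4)n$, we obtain $\mathbb EI\le2$ and $\mathbb EI_{>w}=e^{-\Omega(n)}$. The algorithm of Theorem 3.2 can draw $\vartheta$ itself, so Assumption 2.3 makes $P_w$ negligible. By (6), so is $\Delta$.

Finally, with $u=\cos2\theta$,

$$1-H_2(\sin^2\theta)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)\ln2}.$$

The coefficients are positive and sum to one. The series is therefore at most $u^2=1-\sin^22\theta$, with equality only if $|u|\in\{0,1\}$, that is, if $\sin4\theta=0$. Taking expectations gives $\tau<h$. ∎

### A.5 Proof of Theorem 3.5

(a) By Chernoff's bound, with probability $1-o(1)$ each of the first $n_1$ rows has weight at most $80\ln n$. This gives the bound on $r^a\le m^a$. A column vanishes on all these rows with probability $O(n^{-2})$, so with probability $1-o(1)$ no column does. Conditioning on $G$ preserves both statements. Thus every $\ell$ belongs to $S^a$ for some weight-one frequency $a$ with $r^a\le80\ln n$.

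View $\mathcal L$ as a trigonometric polynomial in $\theta$. By the first formula in (2), each $C_\theta(b)$ has nonnegative Fourier coefficients, at frequencies in $\{0,\pm2\}^D$. The coefficient of $\exp(-2i\sum_{j\in S^a}\theta_j)$ in $C_\theta(a)$ is $2^{-r^a}$.

Now consider the coefficient of $\exp(-4i\sum_{j\in S^a}\theta_j)$ in $\mathcal L$. The terms involving the target cannot contribute to it. Each $\Lambda(b)C_\theta(b)^2$ contributes a nonnegative amount, and $b=a$ contributes $\Lambda(a)4^{-r^a}$. The derivative has mean zero, so Parseval's identity gives

$$\operatorname{Var}_\theta[\partial\mathcal L/\partial\theta_\ell]\ge16\,\Lambda(a)^2\,16^{-r^a}\ge n^{-O(1)}.$$

(b) This is Lemma A.2.

(c) By (1), each relation $J$ has $c_x(J)=\sum_{y:Sy=x}\alpha(y)\overline{\alpha(y+J)}$. Expanding the square in (4) gives

$$I(\mathcal J)\le2^n\sum_{J\in\mathcal J\cap\ker S}\ \sum_{J'\in\ker S}\ \sum_y\big|\alpha(y)\alpha(y+J)\alpha(y+J')\alpha(y+J+J')\big|.$$

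The inner sum factors over coordinates. Those in $J\cup J'$ give $t_j/2$ and the others give $1-t_j/2$, so it equals $\pi(J\cup J')$. Also $\sum_{J,J'}\pi(J\cup J')=\prod_j(1+t_j)$.

Apply Lemma A.1 with $k=1$ when $J'\in\{0,J\}$, and with $k=2$ otherwise. We obtain

$$\mathbb E_S[I(\mathcal J)\mid G]\le(1+o(1))\Big(2\pi(\mathcal J)+2^{-n}\prod_j(1+t_j)\Big).$$

For uniform angles,

$$\mathbb E\log_2(1+t_j)=2\log_2\frac{1+\sqrt2}2<0.544,$$

and $D<1.795n$ for large $n$. By Hoeffding's inequality, $\prod_j(1+t_j)\le2^{0.99n}$ except with exponentially small probability. Condition $\vartheta$ on this event, which changes all probabilities negligibly.

Since $D/4<0.4488n$, the choice $w=0.449n$ gives $\mathbb EI\le2+o(1)$ and $\mathbb EI_{>w}=e^{-\Omega(n)}$. Theorem 3.2 now proves (c).

For the mixed architecture, take a uniform challenge matrix with $n'=n-n_1\ge0.9n$ rows, and add the sparse rows to it. The event $G$ holds with probability $1-o(1)$. Any relation of $S$ is a relation of the challenge, and $0.449n<0.499n'$. A test with non-negligible advantage would thus contradict Assumption 2.3. ∎

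### A.6 Proof of Corollary 3.6

(a) By (4), $\mathbb E[q_{\theta'}\mid S,\theta]=\bar q_\theta$. The distance bound follows from convexity.

A test that knows $\theta$ can generate $\theta'$, shuffle the pair, run the algorithm and check its answer. Replacing the data by samples of $\bar q_\theta$ therefore changes the success probability negligibly. After this replacement the probability is exactly $1/2$, because $\bar q_\theta=\bar q_{\theta'}$ and the pair is exchangeable.

(b) Put $R=2^nq_\theta(x)$, let $\hat R$ be the estimate, and accept when $\hat R>1$. The acceptance probabilities under $q_\theta$ and under the uniform distribution differ by

$$\mathbb E\big[(R-1)1_{\hat R>1}\big]\ge\mathbb E(R-1)_+-\mathbb E|R-\hat R|\ge\frac1e-\frac13-o(1).$$

Since $\bar q_\theta$ has expected distance $o(1)$ from uniform, this contradicts pseudo-classicality. ∎

### A.7 Proof of Theorem 3.7

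Let $\zeta=e^{2\pi i/d}$, and expand $e^{i\cos(2\pi u/d)}=\sum_{v\in\mathbb Z_d}f(v)\zeta^{uv}$. With $\alpha(y)=\prod_jf(y_j)$,

$$q_\sigma(x)=\Big|\sum_{y:Sy=x}\alpha(y)\zeta^{\sigma\cdot y}\Big|^2.$$

Let $B_0(A)=\frac1{2\pi}\int_0^{2\pi}e^{iA\cos\varphi}d\varphi$ be the Bessel function of order zero. It satisfies $|B_0(A)|\le B_0(1)=0.765\ldots$ for $A\ge1$.

**The dephased model.** The average $\bar q=\mathbb E_\sigma q_\sigma$ is the law of $Sy$ for $y\sim|\alpha|^2$. Since $f(0)\to B_0(1)$ and $\sum_v|f(v)|^2=1$, we have $\max_v|f(v)|^2\le0.6$ for large $n$. Thus $y$ has min-entropy $\omega(n\log d)$. By the leftover hash lemma, $\bar q$ has negligible expected distance from uniform.

**Interference mass.** For $J\ne0$, put $F_J(y)=\alpha(y)\overline{\alpha(y-J)}$ and $\hat F_J(b)=\sum_yF_J(y)\zeta^{b\cdot y}$. The coefficient of $\zeta^{\sigma\cdot J}$ in $q_\sigma(x)$ is $c_x(J)=1_{SJ=0}\sum_{y:Sy=x}F_J(y)$. By Parseval's identity,

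$$d^n\sum_x|c_x(J)|^2=1_{SJ=0}\sum_a|\hat F_J(S^{\mathsf T}a)|^2.$$

The term $a=0$ vanishes, because the gate phases have modulus one. The event $SJ=0$ has probability $d^{-n}$. Conditioned on it, $S^{\mathsf T}a$ is uniform on the index-$d$ subgroup $J^\perp$ for each $a\ne0$. Applying Parseval's identity again gives

$$\mathbb E_S\,d^n\sum_x|c_x(J)|^2\le d\sum_y|F_J(y)|^2=d\Pr[y-y'=J],$$

where $y,y'\sim|\alpha|^2$ are independent. The expected total mass is therefore at most $d$.

Represent residues by integers of least absolute value. The Taylor series of the exponential gives $|f(v)|\le\sum_{m\ge|v|}1/m!$. Hence $\|y\|_\infty\le\ln n$ except with negligible probability. It follows that vectors of Euclidean norm above $w=2\sqrt D\ln n$ carry negligible expected mass.

**The reduction.** The proof of Theorem 3.2 applies with the Fourier transform on $\mathbb Z_d^D$ in place of Hadamard gates, and Euclidean norm in place of weight. A test with non-negligible advantage thus yields, with non-negligible probability, a nonzero integer vector $J$ with $SJ\equiv0\pmod d$ and $\|J\|_2\le w$.

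This is the short integer solution problem. We use its worst-case reduction, due to Ajtai and to Micciancio and Regev, in the form given in [24]. For polynomially bounded $D$ and $w$, and a prime $d\ge w\cdot\omega(\sqrt{n\log n})$, an average-case solver gives a worst-case $w\cdot\tilde O(\sqrt n)$ approximation to SIVP. The hypothesis $d\ge nD$ meets this requirement.

**The limit law.** Expanding the amplitudes in the computational basis and averaging over $x$ gives

$$\mathbb E\big(d^nq_\sigma(x)\big)^k=d^{-nk}\sum_{\sum_lz_l=\sum_lz'_l}\Gamma(z,z')^D,$$

where $z,z'\in(\mathbb Z_d^n)^k$ and

$$\Gamma(z,z')=\mathbb E_{s\in\mathbb Z_d^n,\,u\in\mathbb Z_d}\,e^{i\operatorname{Re}(\zeta^uY)},\qquad Y=\sum_{l=1}^k\big(\zeta^{s\cdot z_l}-\zeta^{s\cdot z'_l}\big).$$

If $z'$ is a permutation of $z$, then $\Gamma=1$. These terms contribute $k!-o(1)$.

Otherwise, orthogonality of characters gives $\mathbb E_s|Y|^2\ge2$. Since $|Y|\le2k$, it follows that $\Pr[|Y|\ge1]\ge1/(4k^2)$. The average over $u$ is a Riemann sum equal to $B_0(|Y|)+O(k/d)$, so $|\Gamma|\le1-\Omega(k^{-2})$. These terms contribute at most $d^{nk}e^{-\Omega(D/k^2)}=o(1)$.

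Every moment therefore converges to that of the mean-one exponential law. ∎
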